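# Minimax Regression Quantiles under Misspecification: Root-n and Cube-Root Limits

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

**Abstract**

Bache (2010) estimates a conditional quantile by the minimax point of an antisymmetric deviance. We ask how this estimator behaves when a $k$-parameter nonlinear model is only an approximation. Under boundedness, smoothness and nondegeneracy conditions, the answer depends on the value of the population game. If one parameter beats all others, the estimator is $\sqrt n$-normal. If the value is positive and the minimax point has $q$ best replies, then $q-1$ directions are $\sqrt n$-normal. The other $k-q+1$ converge at exactly the rate $n^{1/3}$, to the solution of a Gaussian min–max problem. In those directions no estimator of the minimax point is faster over a $C^1$ neighbourhood of the conditional density. Subject to rank conditions, positive values occur in every model that admits two tied, nondegenerate least squares fits. In exponential regression, the minimax and the usual quantile estimator can converge to the same parameter, at rates $n^{1/3}$ and $n^{1/2}$ respectively.

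*Keywords:* Non-linear quantile regression, minimax estimation, misspecification, cube root asymptotics, mixed rates

*JEL Classifications:* C13, C14, C21

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) are commonly read as approximations. This reading costs little, since they remain $\sqrt n$-normal when the model is wrong (Angrist et al., 2006). Building on Li (1996), Bache (2010) proposed an alternative in which two candidate curves are compared by checking on which side of their midpoint each observation falls. The estimate is the candidate whose worst defeat is smallest. Bache notes that the model will usually be an approximation, but his identification argument uses the quantile restriction at each covariate value, so that the true curve beats every rival. What happens when every curve in the model is beaten by another?

This paper shows that the estimator then changes character. The decisive rivals stay at a positive distance, so the jumps of the criterion no longer shrink near the solution. The differences between the rivals' gradients determine some directions at rate $\sqrt n$, and the remaining directions have rate $n^{1/3}$. We derive the joint limit under regularity conditions, construct distributions that satisfy them, and prove a matching lower bound.

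Cube-root limits for a single optimisation are due to Chernoff (1964) and Kim and Pollard (1990). They are known to arise from misspecification in split-point estimation (Banerjee and McKeague, 2007) and in nonsmooth GMM (Hong and Li, 2023), which is the closest precedent. Radchenko (2008) treats mixed rates for M-estimators. For minimax problems, Shapiro (2008) studies the optimal value, and Meitz (2024) gives consistency and confidence sets for the solutions. To our knowledge, the limit law of the solution of a nested problem with a discontinuous criterion and tied inner maxima has not been derived. Its limiting objective is a weighted sum of maxima of Gaussian processes, so uniqueness results for Gaussian extrema do not apply to it.

## 2. Some Notation and Assumptions

The data are $n$ independent copies of $(Y,X)$, with sample average $\mathbb P_n$. Fix $\tau\in(0,1)$ and a compact convex set $\Theta\subset\mathbb R^k$. Write $\mu^\theta=\mu(X,\theta)$, with dots for derivatives in $\theta$. Let $F(t)$ and $f(t)$ be the conditional distribution function and density of $Y$ given $X$, whose dependence on $X$ is suppressed. Throughout we assume:

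**(a1)** $\mu(x,\cdot)$ is $C^2$, and $\mu,\dot\mu,\ddot\mu$ are bounded. Also $P(\mu^\theta=\mu^\vartheta)=0$ for $\theta\ne\vartheta$.

**(a2)** $f$ is $C^1$ in $t$, and $f,f'$ are bounded uniformly in $(t,x)$. Also $f$ is uniformly bounded away from zero on a compact interval $I$ whose interior contains the closure of the range of $\mu$.

The model need not contain the conditional quantile. For $z=(\theta,\vartheta)$ put $\bar\mu_z=(\mu^\theta+\mu^\vartheta)/2$. Bache's deviance is

$$d_z=(\mu^\vartheta-\mu^\theta)(\tau-1\{Y\le\bar\mu_z\}),\qquad D(z)=\mathbb Ed_z,\qquad D_n(z)=\mathbb P_nd_z .$$

The function $D$ is antisymmetric and $C^2$. Define

$$\Phi(\theta)=\max_\vartheta D(\theta,\vartheta),\qquad v=\min_\theta\Phi(\theta)\ge0,$$

and define $\Phi_n$ and $v_n$ from $D_n$, using suprema and infima. We call $v$ the *value* of the game, and the maximisers of $D(\theta,\cdot)$ the *best replies* to $\theta$. The estimator is any $\widehat\theta_n$ with $\Phi_n(\widehat\theta_n)\le v_n+o_p(1/n)$.

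The usual estimator minimises the check loss. Its population version $L$ satisfies

$$L(\theta)-L(\vartheta)=\mathbb E\int_{\mu^\vartheta}^{\mu^\theta}(F(t)-\tau)\,dt,\qquad -\nabla L(\theta)=G(\theta):=\mathbb E\big[\dot\mu^\theta(\tau-1\{Y\le\mu^\theta\})\big]. \tag{1}$$

Let $G_n$ be the sample version of $G$. Constants $C$ may change from line to line, and outer probability is used where needed. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

## 3. The Value of the Game and the Limit of the Minimax Estimator

The two regimes come from the following pair of bounds. The criterion is much smoother on the diagonal $\theta=\vartheta$ than away from it.

**Lemma 1. Uniform bounds:** We have $\sup|D_n-D|\to0$ in probability. For fixed $z_0$ and $0<\delta\le1$,

$$\mathbb E\sup_z\frac{|(\mathbb P_n-\mathbb E)(d_z-d_{z_0})|}{\max(|z-z_0|,\delta)^2}\le Cn^{-1/2}\delta^{-3/2}. \tag{2}$$

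If $z_0=(\theta_0,\theta_0)$, put $r_z=d_z-(\vartheta-\theta)^\top\dot\mu^{\theta_0}(\tau-1\{Y\le\mu^{\theta_0}\})$. With $r_z$ in place of $d_z-d_{z_0}$, the left side of (2) is at most $C(n\delta)^{-1/2}$.

*Proof:* If $|z-z'|\le\eta$, then

$$|d_z-d_{z'}|\le C\eta+C\,1\{|Y-\bar\mu_{z'}|\le C\eta\}, \tag{3}$$

and the right side has $L^2$ norm at most $C\eta^{1/2}$. Hence $\{d_z-d_{z_0}:|z-z_0|\le\delta\}$ has an envelope with norm of order $\delta^{1/2}$, and is covered by $(C/\epsilon)^{4k}$ brackets of size $\epsilon\delta^{1/2}$. The bracketing maximal inequality (Van der Vaart and Wellner, 1996, Theorem 2.14.2) bounds the expected supremum of $|\mathbb P_n-\mathbb E|$ over this class by $Cn^{-1/2}\delta^{1/2}$.

On a ball of radius $\delta$ about $(\theta_0,\theta_0)$ we have $|r_z|\le C\delta^2+C\delta1\{|Y-\mu^{\theta_0}|\le C\delta\}$. Within that ball, for $|z-z'|\le\eta\le\delta$,

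$$|r_z-r_{z'}|\le C\delta\eta+C\eta1\{|Y-\mu^{\theta_0}|\le C\delta\}+C\delta1\{|Y-\bar\mu_{z'}|\le C\eta\}.$$

These bounds have norms at most $C\delta^{3/2}$ and $C\delta\eta^{1/2}$, so the same inequality gives $Cn^{-1/2}\delta^{3/2}$. Summing over the radii $2^l\delta$ proves both weighted bounds. Uniform convergence follows from (2) with $\delta=1$ and the law of large numbers at $z_0$. □

**Theorem 1. Value zero:** Suppose that $\theta^*$ is interior, that $D(\theta^*,\vartheta)<0$ for all $\vartheta\ne\theta^*$, and that $H=\nabla^2L(\theta^*)$ is positive definite. Then $v=0$, $G(\theta^*)=0$, $v_n=o_p(1/n)$, and

$$\sqrt n(\widehat\theta_n-\theta^*)=H^{-1}\sqrt n\,G_n(\theta^*)+o_p(1).$$

*Proof:* For $\theta\ne\theta^*$ we have $\Phi(\theta^*)=0<D(\theta,\theta^*)\le\Phi(\theta)$, so $\widehat\theta_n$ is consistent by Lemma 1. Also $G(\theta^*)=\partial_\vartheta D(\theta^*,\theta^*)=0$.

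The function $D$ is the midpoint rule for the integral in (1). Thus $D(\theta,\vartheta)=L(\theta)-L(\vartheta)+O(|\theta-\vartheta|^3)$. Put $\tilde\theta=\theta^*+H^{-1}G_n(\theta^*)$ and $|u|_H^2=u^\top Hu$. Lemma 1 with $\delta=n^{-1/2}$ gives, uniformly on shrinking neighbourhoods of $\theta^*$,

$$D_n(\theta,\vartheta)=\tfrac12|\theta-\tilde\theta|_H^2-\tfrac12|\vartheta-\tilde\theta|_H^2+o_p(1)\big(|\theta-\tilde\theta|^2+|\vartheta-\tilde\theta|^2+n^{-1}\big).$$

With probability tending to one, $D_n(\tilde\theta,\cdot)<0$ outside a neighbourhood that shrinks slowly enough. Hence $0\le v_n\le\Phi_n(\tilde\theta)=o_p(1/n)$. Finally $D_n(\widehat\theta_n,\tilde\theta)\le\Phi_n(\widehat\theta_n)=o_p(1/n)$, which forces $\widehat\theta_n-\tilde\theta=o_p(n^{-1/2})$. □

We turn to $v>0$. In the language of voting, there is now no Condorcet winner, and the minimax point is an analogue of that of Simpson (1969). We impose three regularity conditions, of which the first two are:

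**(r1)** $v>0$, and $\Phi$ has a unique minimiser $\theta^*$, which is interior. Its best replies are finitely many interior points $\vartheta_1,\dots,\vartheta_q$. At $z_j=(\theta^*,\vartheta_j)$ the matrix $C_j=-\partial^2_{\vartheta\vartheta}D(z_j)$ is positive definite.

**(r2)** The vectors $\gamma_j=\partial_\theta D(z_j)$ are affinely independent, and $\sum_j\lambda_j\gamma_j=0$ for weights $\lambda_j>0$ that sum to one.

Let $T=\{h:\gamma_j^\top h=0\text{ for all }j\}$. This space has dimension $k-q+1$ and is tangent to the ridge along which the $q$ replies tie. Let $\Pi$ be the projection onto $T^\perp$. By (r2), for each $t\in\mathbb R^q$ there is a unique $N(t)\in T^\perp$ with

$$\gamma_j^\top N(t)+t_j=\lambda^\top t\quad\text{for all }j. \tag{4}$$

The map $N$ is linear and onto.

Put $R_j=C_j^{-1}\partial^2_{\vartheta\theta}D(z_j)$ and $V_j=\partial^2_{\theta\theta}D(z_j)+R_j^\top C_jR_j$. For $\xi=(h,u)$ write $z_j(\xi)=(\theta^*+h,\ \vartheta_j+R_jh+u)$. Then

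$$D(z_j(\xi))=v+\gamma_j^\top h+\tfrac12h^\top V_jh-\tfrac12u^\top C_ju+o(|\xi|^2). \tag{5}$$

Abbreviate $\mu_*=\mu^{\theta^*}$, $\mu_j=\mu^{\vartheta_j}$ and $m_j=(\mu_*+\mu_j)/2$. Set

$$\omega_j=(\mu_j-\mu_*)^2f(m_j),\qquad \phi_j=\tfrac12(\dot\mu_*+R_j^\top\dot\mu_j),\qquad \ell_j(\xi)=\phi_j^\top h+\tfrac12\dot\mu_j^\top u .$$

Thus $\ell_j$ is the first-order displacement of the $j$th midpoint. Since $v>0$, we have $\vartheta_j\ne\theta^*$, and so $\omega_j>0$ almost surely. The last condition is:

**(r3)** $V=\sum_j\lambda_jV_j$ and $\Omega=\sum_j\lambda_j\mathbb E[\omega_j\phi_j\phi_j^\top]$ are positive definite on $T$.

For continuous functions $W=(W_1,\dots,W_q)$ that are $o(|\xi|^2)$ at infinity, define

$$\Psi_W(h)=\tfrac12h^\top Vh+\sum_{j=1}^q\lambda_j\max_{u\in\mathbb R^k}\big\{W_j(h,u)-\tfrac12u^\top C_ju\big\}.$$

This function is continuous and coercive on $T$. The next lemma reduces the game to minimising it. The split into $T$ and $T^\perp$ is familiar from nonsmooth optimisation (Lemaréchal et al., 2000).

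**Lemma 2. Reduction to the ridge:** Assume (r1)–(r3). Let $\widetilde D_n$ be random or deterministic functions that converge uniformly in probability to $D$. Put

$$\zeta_{nj}=(\widetilde D_n-D)(z_j),\qquad W_{nj}(\xi)=n^{2/3}\big\{(\widetilde D_n-D)(z_j(n^{-1/3}\xi))-\zeta_{nj}\big\}.$$

Suppose that:

(i) for every $\eta>0$, $\sup_\xi\{|W_{nj}(\xi)|-\eta|\xi|^2\}=O_p(1)$;

(ii) $(\sqrt n\zeta_n,W_n)$ converges in distribution, locally uniformly, to $(\zeta,W)$, with $W$ continuous;

(iii) $\Psi_W$ has almost surely a unique minimiser $Z$ on $T$.

Let $\widetilde\Phi_n=\sup_\vartheta\widetilde D_n(\cdot,\vartheta)$ and $v_n=\inf\widetilde\Phi_n$. If $\widetilde\Phi_n(\widehat\theta_n)\le v_n+o_p(n^{-2/3})$, then

$$\big(n^{1/3}(\widehat\theta_n-\theta^*),\ \sqrt n\,\Pi(\widehat\theta_n-\theta^*),\ \sqrt n(v_n-v)\big)\xrightarrow{d}\big(Z,\ N(\zeta),\ \lambda^\top\zeta\big). \tag{6}$$

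*Proof:* Condition (i) passes to the limit, so $\Psi_W$ is well defined. Uniform convergence makes $\widehat\theta_n$ consistent. Fix small disjoint balls $U_j$ about the $\vartheta_j$. With probability tending to one, for all $\theta$ near $\theta^*$ the supremum in $\widetilde\Phi_n(\theta)$ may be restricted to their union.

For $\theta=\theta^*+n^{-1/3}h$ define

$$M_{nj}(h)=n^{2/3}\Big\{\sup_{U_j}\widetilde D_n(\theta,\cdot)-v-\zeta_{nj}-\gamma_j^\top(\theta-\theta^*)\Big\}.$$

Fix $\eta>0$, small compared with the least eigenvalues of the $C_j$ and of $V$ on $T$. By (5) and (i), on small enough neighbourhoods,

$$\big|M_{nj}(h)-\tfrac12h^\top V_jh\big|\le\eta|h|^2+O_p(1). \tag{7}$$

The lower bound comes from the reply $u=0$. For the upper bound, the term $-\frac12u^\top C_ju$ absorbs the errors in $u$. The same absorption confines the inner supremum to $u=O_p(1)$ when $h$ is bounded. By (ii), therefore,

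$$M_{nj}(h)\ \xrightarrow{d}\ \tfrac12h^\top V_jh+\max_u\{W_j(h,u)-\tfrac12u^\top C_ju\},$$

locally uniformly in $h$, and jointly with $\sqrt n\zeta_n$. In particular $\Psi_n=\sum_j\lambda_jM_{nj}$ converges to $\Psi_W$.

Put $t=\Pi(\theta-\theta^*)-N(\zeta_n)$. By (4),

$$J_n(\theta):=n^{2/3}\{\widetilde\Phi_n(\theta)-v-\lambda^\top\zeta_n\}=\max_j\{n^{2/3}\gamma_j^\top t+M_{nj}(h)\}.$$

By (r2) there is $c>0$ such that $\max_j\gamma_j^\top t\ge c|t|$ on $T^\perp$. Averaging over $j$ with the weights $\lambda_j$ gives a second lower bound. Thus

$$J_n(\theta)\ge cn^{2/3}|t|-\max_j|M_{nj}(h)|,\qquad J_n(\theta)\ge\Psi_n(h). \tag{8}$$

At $\theta^*+N(\zeta_n)$ we have $J_n=O_p(1)$, so $J_n(\widehat\theta_n)\le O_p(1)$. Let $\hat h,\hat t$ correspond to $\widehat\theta_n$. The first bound in (8) and (7) give

$$n^{2/3}|\hat t|\le C|\hat h|^2+O_p(1).$$

Since $n^{-1/3}\hat h\to0$ and $N(\zeta_n)=O_p(n^{-1/2})$, it follows that $|\Pi\hat h|=o_p(1+|\hat h|)$. The second bound in (8), with (7) and (r3), now gives $\hat h=O_p(1)$. Consequently

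$$\Pi(\widehat\theta_n-\theta^*)=N(\zeta_n)+O_p(n^{-2/3}),\qquad v_n=v+\lambda^\top\zeta_n+O_p(n^{-2/3}).$$

It remains to identify $\hat h$. For $h\in T$, write $M_n(h)=(M_{nj}(h))_j$ and consider the competitor

$$\theta=\theta^*+N(\zeta_n)+n^{-1/3}h+n^{-2/3}N(M_n(h)).$$

Its local coordinate is $h+o_p(1)$. By (4) and asymptotic equicontinuity, all $q$ terms in $J_n(\theta)$ equal $\Psi_n(h)+o_p(1)$, uniformly for bounded $h$. Hence, for every $K$,

$$\Psi_n(\hat h)\le\inf_{h\in T,\,|h|\le K}\Psi_n(h)+o_p(1).$$

Since $\Pi\hat h\to0$, in any joint subsequential limit $\hat h$ lies in $T$ and minimises $\Psi_W$ there. By (iii) it equals $Z$. □

**Theorem 2. Positive value:** Assume (r1)–(r3). Let $W_1,\dots,W_q$ be independent centred Gaussian processes on $\mathbb R^{2k}$ with $W_j(0)=0$ and

$$\mathbb E\{W_j(\xi)-W_j(\xi')\}^2=\mathbb E\big[\omega_j\,|\ell_j(\xi-\xi')|\big]. \tag{9}$$

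Let $\zeta\sim\mathcal N(0,\operatorname{Cov}(d_{z_1},\dots,d_{z_q}))$ be independent of them. Then:

(i) $\Psi_W$ has almost surely a unique minimiser $Z$ on $T$, and the minimax estimator satisfies (6).

(ii) The law of $Z$ is equivalent to Lebesgue measure on $T$, and $N(\zeta)$ is a nondegenerate normal vector in $T^\perp$.

In particular, for $c\ne0$, the exact rate of $c^\top\widehat\theta_n$ is $n^{1/2}$ if $c$ lies in the span of the $\gamma_j$, and $n^{1/3}$ otherwise.

*Proof:* *The Gaussian limit.* We apply Lemma 2 with $\widetilde D_n=D_n$. Its condition (i) follows from (2) and Markov's inequality, with $\delta=Mn^{-1/3}$ and $M$ large.

For bounded $\xi$, the increment $d_{z_j(n^{-1/3}\xi)}-d_{z_j}$ equals

$$-(\mu_j-\mu_*)\big[1\{Y\le m_j+n^{-1/3}\ell_j(\xi)+O(n^{-2/3})\}-1\{Y\le m_j\}\big]+O(n^{-1/3}).$$

Continuity of $f$ gives the limiting variances (9). For $j\ne l$, the covariances between $W_{nj}$ and $W_{nl}$ are at most

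$$Cn^{-1/3}+CP(|m_j-m_l|\le Cn^{-1/3}),$$

which tends to zero by (a1). Covariances with $\sqrt n\zeta_n$ are $O(n^{-1/6})$.

After multiplication by $n^{1/6}$, the increments have an envelope that is bounded in $L^2$ and uniformly $O(n^{1/6})$, so the Lindeberg condition holds. By (3), they are $L^2$-equicontinuous in $\xi$, with polynomial bracketing numbers uniformly in $n$. The central limit theorem for changing classes (Van der Vaart, 1998, Theorem 19.28) gives condition (ii) of Lemma 2, with continuous $W$.

The variable $d_{z_j}$ jumps at $Y=m_j$. These points are almost surely distinct and lie where $f>0$. So no nontrivial combination of the $d_{z_j}$ is constant. Hence $\zeta$ is nondegenerate, and so is $N(\zeta)$.

*Uniqueness.* We use the connection between linear tilts and stationarity, as Groeneboom (1989) does for Chernoff's distribution. Write $\Psi_W(h)=\frac12h^\top Vh+S(h)$. By (9), each $W_j$ has stationary increments. Therefore $S(\cdot+p)$ and $S$ have the same law modulo additive constants. Completing the square shows that, for $p\in T$,

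$$\operatorname*{argmin}_{h\in T}\{\Psi_W(h)-p^\top Vh\}\ \overset d=\ p+\operatorname*{argmin}_{h\in T}\Psi_W(h) \tag{10}$$

as random sets.

For each path, the minimum on the left is a finite concave function of $p$, so it is differentiable at almost every $p$. Each minimiser supplies a supergradient, and by (r3) distinct minimisers supply distinct ones. The minimiser is thus unique for almost every $p$. By Fubini's theorem, it is almost surely unique for some fixed $p$. By (10), the same holds for $p=0$. Lemma 2 now proves part (i).

*The law of $Z$.* We use Cameron–Martin shifts, which Cattaneo et al. (2025) applied to the argmax of a Gaussian process. For $e\in T$ and $1\le M\le\infty$ put

$$w_j^M(\xi)=\mathbb E\big[\omega_j\,(\phi_j^\top e)\,\ell_j(\xi)\,\chi(\ell_j(\xi)/M)\big]. \tag{11}$$

Then $|w_j^M(\xi)|\le C|e||\xi|$, and $w_j^M=w_j^\infty$ when $|\xi|\le M/C$.

The function $w_j^\infty$ is linear. In the $j$th inner maximum, its $u$-part is absorbed by a translation of $u$, which leaves the law unchanged modulo constants. Its $h$-part, summed over $j$ with the weights $\lambda_j$, adds $h^\top\Omega e$. By (10), the minimiser of $\Psi_{W+w^\infty}$ is distributed as $Z+p(e)$, where $p(e)\in T$ is defined by

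$$h^\top\{Vp(e)+\Omega e\}=0\quad\text{for all }h\in T. \tag{12}$$

By (r3), $e\mapsto p(e)$ is a linear bijection of $T$.

Represent $W_j(\xi)$ as the integral of

$$\omega_j(x)^{1/2}\big(1\{t\le\ell_j(\xi)\}-1\{t\le0\}\big)$$

against white noise in $(x,t)$, with intensity the law of $X$ times Lebesgue measure. For finite $M$, $w_j^M(\xi)$ is the inner product of this integrand with the square-integrable function $\omega_j^{1/2}(\phi_j^\top e)\,\partial_t[t\chi(t/M)]$. By the Cameron–Martin theorem, $W+w^M$ and $W$ have equivalent laws.

For each path, the growth bounds confine the outer minimisers, and their inner maximisers, to a ball that does not depend on $M$. So $\Psi_{W+w^M}$ and $\Psi_{W+w^\infty}$ have the same minimiser for all large $M$. It follows that $P(Z\in A)=0$ implies $P(Z+p\in A)=0$ for every $p\in T$.

The null sets of $Z$ are therefore translation invariant. Since $\int_TP(Z+p\in A)\,dp$ is the Lebesgue measure of $A$, they are exactly the Lebesgue null sets. □

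## 4. Example: Convex models and models with a tie

Monotonicity of $F$ gives, for $\vartheta\ne\theta$,

$$D(\theta,\vartheta)<\mathbb E[(\mu^\vartheta-\mu^\theta)(\tau-F(\mu^\theta))].$$

The right side is zero if $\mu^\theta$ is the true conditional quantile. It is nonpositive if the curves of the model form a convex set and $\theta$ minimises $L$. Thus $v=0$ for correct models, and for linear models whether or not they are correct.

In a nonconvex model, a least squares problem may have two solutions. Such a tie is enough to produce a positive value.

**Theorem 3. Occurrence of the positive value:** Let the model and the law of $X$ satisfy (a1). Suppose that, for some bounded function $\nu$, the criterion $\mathbb E(\mu^\theta-\nu(X))^2$ has exactly two global minimisers $\theta_a,\theta_b$, both interior and with positive definite Hessians. Write $\mu_a,\mu_b$ for their curves, and suppose that $\mathbb E\dot\mu_a\dot\mu_a^\top$ is nonsingular. Then, for every $\tau\in(0,1)$:

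(i) Some conditional law satisfies (a2) and (r1)–(r3) with $q=2$ and $G(\theta^*)\ne0$.

(ii) Suppose also that some component of $\dot\mu_b$ is not almost surely a linear combination of the components of $\dot\mu_a$. Then some conditional law satisfies (a2) and (r1)–(r3) with $q=1$, and under it $\theta^*$ is the unique minimiser of $L$, with positive definite Hessian.

*Proof:* Let $\Lambda$ be half the least squares criterion, shifted to have minimum zero, and let $H_a,H_b$ be its Hessians at the two minimisers. Put $\Delta=\mu_a-\mu_b$, $m=(\mu_a+\mu_b)/2$ and $A=\{|\Delta|>6\delta\}$. By (a1), we can fix $\delta>0$ so small that the rank conditions also hold on $A$.

For a bounded function $g(X)$, a constant $\kappa$ and small $\varepsilon>0$, define

$$\psi(t)=1_A\Big\{\frac{2\varepsilon g}{\Delta}(t-m)+\frac{\varepsilon^2\kappa\Delta}{\mathbb E[1_A\Delta^2]}\Big\}\chi\Big(\frac{t-m}\delta\Big).$$

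On $I$ set $F(t)=\tau+\varsigma\{t-\nu+\psi(t)\}$, where $\varsigma>0$ is small enough to keep $F$ away from $0$ and $1$. Extend $F$ smoothly outside $I$. For small $\varepsilon$, (a2) holds. Dropping the irrelevant factor $\varsigma$,

$$D(\theta,\vartheta)=\Lambda(\theta)-\Lambda(\vartheta)+K(\theta,\vartheta),\qquad K(z)=\mathbb E[(\mu^\theta-\mu^\vartheta)\psi(\bar\mu_z)].$$

The function $K$ is $O(\varepsilon)$ in $C^2$. Fix small balls $U_a,U_b$ about $\theta_a,\theta_b$ such that $\Lambda$ is strongly convex on each and $K=0$ on $U_a^2\cup U_b^2$. At $(\theta_a,\theta_b)$, $K$ has value $\kappa\varepsilon^2$ and gradient $\varepsilon(\alpha,\beta)+O(\varepsilon^2)$, where

$$\alpha=\mathbb E[1_Ag\dot\mu_a],\qquad\beta=\mathbb E[1_Ag\dot\mu_b].$$

Hence, locally uniformly in $(s,t)$,

$$\varepsilon^{-2}D(\theta_a+\varepsilon s,\theta_b+\varepsilon t)\to\tfrac12s^\top H_as+\alpha^\top s+\kappa+\beta^\top t-\tfrac12t^\top H_bt. \tag{13}$$

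Put $\sigma_a=\alpha^\top H_a^{-1}\alpha$ and $\sigma_b=\beta^\top H_b^{-1}\beta$. We will choose $g$ so that $\sigma_a+\sigma_b>0$, and then take

$$\kappa=\rho-\sigma_b/2,\qquad 0<\rho<(\sigma_a+\sigma_b)/12 .$$

For small $\varepsilon$, points outside $U_a\cup U_b$ are neither best replies nor minimisers of $\Phi$. On $U_a$,

$$\Phi=\max(\Lambda,\Phi_b),\qquad \Phi_b(\theta)=\max_{U_b}D(\theta,\cdot).$$

On $U_a\times U_b$, $D$ is strongly convex in $\theta$ and strongly concave in $\vartheta$. So $\Phi_b$ is $C^2$ and strongly convex, and its inner maximiser is unique and within $O(\varepsilon)$ of $\theta_b$. By (13),

$$\varepsilon^{-2}\Phi_b(\theta_a+\varepsilon s)\to\tfrac12s^\top H_as+\alpha^\top s+\rho. \tag{14}$$

In particular $\Phi(\theta_a)=(\rho+o(1))\varepsilon^2$.

Now take $\theta=\theta_b+\varepsilon t\in U_b$. If $|t|$ exceeds a large constant, then $\Phi(\theta)\ge\Lambda(\theta)>2\rho\varepsilon^2$. For bounded $t$, average the payoffs of the two replies $\theta_b$ and $\theta_a-\varepsilon H_a^{-1}\alpha$. Antisymmetry and (13) give

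$$\varepsilon^{-2}\Phi(\theta)\ge\tfrac12t^\top H_bt-\tfrac12\beta^\top t+\frac{\sigma_a}4-\frac\kappa2-o(1)\ge\frac{\sigma_a}4+\frac{\sigma_b}8-\frac\rho2-o(1).$$

The limit on the right exceeds $\rho$. So $\Phi$ is minimised in $U_a$, at a unique point $\theta^*$, and $\theta^*=\theta_a+O(\varepsilon)$. Moreover $v>0$, because $\Lambda>0$ on $U_a\setminus\{\theta_a\}$ and $\Phi_b(\theta_a)>0$.

The only possible best replies are $\theta_a$ and the inner maximiser in $U_b$. For each, $C_j$ and $V_j$ are positive definite and $R_j=O(\varepsilon)$. Thus $\phi_j=\dot\mu_a/2+O(\varepsilon)$, and (r1) and (r3) hold. It remains to determine $q$ and check (r2).

For (i), let $g$ be the first component of $\dot\mu_a$, so that $\sigma_a>0$, and take $\rho<\sigma_a/12$. By (14), $\min\Phi_b<0$, while $\min\Lambda=0$. Since $v>0$, a piece that is active at $\theta^*$ cannot have zero gradient there. But zero lies in the convex hull of the active gradients. So both pieces are active, and their gradients are nonzero and point in opposite directions. This is (r2) with $q=2$. On $U_a$, $L-\varsigma\Lambda$ is constant by (1), so $G(\theta^*)\ne0$.

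For (ii), let $g_0$ be the residual from regressing the given component of $\dot\mu_b$ on $\dot\mu_a$ within $A$. For $g=g_0$ we have $\alpha=0$ and $\sigma_b>0$. Fix $\rho=\sigma_b/16$, so that $\kappa<0$. Keeping this $\kappa$, consider

$$g=g_0+p^\top(\mathbb E1_A\dot\mu_a\dot\mu_a^\top)^{-1}\dot\mu_a,\qquad|p|\le1 .$$

The map $p\mapsto\varepsilon^{-1}\nabla\Phi_b(\theta_a)$ is continuous and equals $p+O(\varepsilon)$ uniformly. By Brouwer's theorem it has a zero, and this zero is $O(\varepsilon)$. Such a change in $g$ does not affect (13) or its consequences. With this $p$, the point $\theta_a$ minimises $\Phi_b$, and $\Phi_b(\theta_a)>0=\Lambda(\theta_a)$. Thus $\theta^*=\theta_a$, $q=1$ and $\gamma_1=0$.

Finally, by (1),

$$\varsigma^{-1}\{L(\theta)-L(\theta_a)\}=\Lambda(\theta)+\mathbb E\int_{\mu_a}^{\mu^\theta}\psi(t)\,dt .$$

The last term is $O(\varepsilon)$ everywhere and zero on $U_a$. On $U_b$ the odd part of $\psi$ integrates to zero, and what remains is a positive multiple of $-\kappa>0$. So $\theta_a$ is the unique minimiser of $L$, with Hessian $\varsigma H_a$. □

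Under the law in (i), the minimax point does not solve the estimating equation $G=0$ from which the deviance was built. Under the law in (ii), the usual estimator is $\sqrt n$-normal about $\theta^*$ by standard M-estimation theory (Van der Vaart, 1998, Theorem 5.23). The minimax estimator converges to the same point at rate $n^{1/3}$ in every direction.

For a concrete model, let $X$ be uniform on $[-1,1]^k$, let $\Theta=[-2,2]^k$, and take

$$\mu(x,\theta)=e^{\theta_1x_1}+\theta_2x_2+\dots+\theta_kx_k,\qquad\nu\equiv3 .$$

Condition (a1) holds, since distinct parameters give distinct analytic functions of $x$. Up to a constant,

$$\Lambda(\theta)=\sum_{j\ge1}\frac{2^{2j-1}-3}{(2j+1)!}\,\theta_1^{2j}+\frac16\sum_{l\ge2}\theta_l^2 .$$

As a function of $\theta_1^2$, the series has positive second derivative, with negative slope at $0$ and positive slope at $2$. So $\Lambda$ has exactly two minimisers $(\pm t_0,0,\dots,0)$, both interior and nondegenerate. The functions $x_1e^{t_0x_1},x_1e^{-t_0x_1},x_2,\dots,x_k$ are linearly independent. Both parts of Theorem 3 therefore apply, for every $k$.

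## 5. Behavior of the minimax point under perturbation

Let $P$ satisfy (r1)–(r3). Denote by $\mathcal P_\eta$ the set of laws with the same distribution of $X$ that satisfy (a2) and

$$\sup_{t,x}\big(|\tilde F-F|+|\tilde f-f|+|\tilde f'-f'|\big)\le\eta .$$

The regime of Theorem 2 is not a knife-edge case: for small $\eta$, conditions (r1)–(r3) hold throughout $\mathcal P_\eta$ with the same $q$. To see this, note that $D$ changes little in $C^2$. By the implicit function theorem, so do the local profiles $\Phi_j=\max_{U_j}D(\cdot,\vartheta)$. Any new minimiser is near $\theta^*$, and by (r2) its multipliers are near $\lambda$. It therefore solves

$$\Phi_j(\theta)=v\ \text{ for all }j,\qquad\sum_j\lambda_j\nabla\Phi_j(\theta)=0,\qquad\sum_j\lambda_j=1 .$$

By (r2) and (r3), the Jacobian of this system in $(\theta,\lambda,v)$ is nonsingular. So the new minimiser is unique, and the remaining conditions persist by continuity.

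The gradients $\gamma_j$ involve the conditional density at the midpoints $m_j$. The minimax point is consequently as hard to estimate as a density.

**Theorem 4. Optimality of the cube-root rate:** Let $P$ satisfy (r1)–(r3), let $c\notin T^\perp$, and let $\eta>0$ be small. There is $\varepsilon>0$ such that every sequence of estimators $\hat c_n$ satisfies

$$\liminf_{n\to\infty}\ \sup_{\tilde P\in\mathcal P_\eta}\tilde P\big\{|\hat c_n-c^\top\theta^*(\tilde P)|\ge\varepsilon n^{-1/3}\big\}\ge\tfrac14 .$$

*Proof:* Choose a small $e\in T$ with $c^\top p(e)\ne0$, where $p(e)$ is given by (12). Put $\varphi(t)=t\chi(t)$, and define a law $P^{(n)}$ by

$$F^{(n)}(t)=F(t)-n^{-2/3}\sum_j(\mu_j-\mu_*)f(m_j)(\phi_j^\top e)\,\varphi\big(n^{1/3}(t-m_j)\big).$$

The density changes by at most $C|e|n^{-1/3}$, on a subset of $I$ of length $O(n^{-1/3})$. Its derivative changes by at most $C|e|$. So for small $e$ and large $n$, $P^{(n)}\in\mathcal P_\eta$ and the chi-squared divergence of $P^{(n)}$ from $P$ is at most $C|e|^2/n$. We take $e$ small enough that the two $n$-sample laws are within total variation distance $1/2$.

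Apply Lemma 2 with $\widetilde D_n$ the population deviance under $P^{(n)}$. Since $\widetilde D_n-D=O(n^{-2/3})$ uniformly, condition (i) holds and $\zeta=0$. By dominated convergence, $W_{nj}$ tends locally uniformly to the function $w_j^1$ in (11). The terms with $l\ne j$ vanish in the limit because $m_l\ne m_j$ almost surely.

Since $|w_j^1(\xi)|\le C|e||\xi|$, the outer minimisers of $\Psi_{w^1}$ and their inner maximisers lie in a ball of radius $C|e|$. The same is true for $w^\infty$, and for small $e$ the two functions agree on that ball. Now $\Psi_{w^\infty}(h)=\frac12h^\top Vh+h^\top\Omega e$ plus a constant, so the unique minimiser is $p(e)$. Lemma 2 gives

$$n^{1/3}\{\theta^*(P^{(n)})-\theta^*(P)\}\to p(e).$$

Take $\varepsilon=|c^\top p(e)|/3$. For large $n$, no estimate is within $\varepsilon n^{-1/3}$ of both targets. The two error probabilities therefore sum to at least $1/2$. □

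## 6. Directions for future research

The sample value distinguishes the two regimes. Under Theorem 1, $nv_n\to0$, whereas under Theorem 2, $v_n\to v>0$. It is therefore worth reporting $v_n$ with any nonlinear minimax fit. In the second regime, normal intervals of width $n^{-1/2}$ have vanishing coverage for every contrast outside the span of the $\gamma_j$.

Two matters are left open. First, the theorems do not cover boundary solutions, degenerate Hessians, or the transition at which $v=0$ but a distant rival ties with the winner. Second, inference along the ridge requires estimating the law of $Z$. Resampling methods for cube-root estimators are a natural starting point, but they would have to reproduce both the inner maximisations and the tie between them.
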